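\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\pr}{pr}

\title{A short proof of the limiting coverage of bootstrap percentile
intervals for constrained parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Marriott and Li found the limiting coverage of parametric bootstrap
percentile intervals near the boundary of a linear constraint, for one and
for two samples from a natural exponential family. We give an elementary
proof of both theorems in full. Every sample mean, original or resampled, is
written as the quantile transform of a single normal variable. The bootstrap
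statistics then converge pointwise, and the coverage follows from two
applications of bounded convergence. No bootstrap limit theorem is needed. We
also evaluate the two-sample limit in a very unbalanced design, where a
nominal $90\%$ interval has coverage of about $78.5\%$.
\end{abstract}

\section{Introduction}

This note concerns the parametric bootstrap percentile interval
\citep{ET93} for a mean that is known to obey a linear inequality. Such
knowledge is common. A Poisson rate is at least the background rate in the
signal problem of \citet{FC98}, and binomial probabilities are ordered in the
study of \citet{LTN10}. The effect on the interval persists in large samples.
At nominal level $90\%$ with equal tails, the limiting coverage for one mean
jumps to $95\%$ near its bound, while for two ordered means it can fall below
$80\%$.

Likelihood theory at a boundary goes back to \citet{Ch54} and \citet{SL87},
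and is surveyed by \citet{SS04}. \citet{An00} showed that the bootstrap is
inconsistent there. \citet{DW11} obtained the asymptotic size of bootstrap
likelihood ratio tests from the limiting normal experiment. For percentile
intervals, the limiting coverage was found by \citet{WML17}, henceforth WML.
Their Theorem~2.1 treats one sample and their Theorem~3.1 treats two. All our
comparisons are with that preprint; we have not been able to consult the later
journal article \citep{WML22}, and we know of no independent proof.

WML approximate the bootstrap distribution function, uniformly and in
probability. Besides a triangular-array central limit theorem for the data,
this takes a Berry--Esseen bound or bootstrap central limit theorem, a
conditional Slutsky theorem, convergence of random quantiles, and a further
uniform approximation in two dimensions. The random remainders are then
carried through the coverage event.

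Our goal is to prove the same theorems without these steps. We generate each
sample mean by applying its own quantile function to $\Phi(Z)$, where $Z$ is
standard normal with distribution function $\Phi$. A Taylor expansion shows
that the standardized result tends to $Z$ along any convergent sequence of
parameters. Once $Z$ is fixed, the estimates form such a sequence, so the same
deterministic fact also handles the bootstrap. What remains is to take limits
of real numbers and to integrate twice. Apart from elementary integration
theory, the only result we quote is the continuity theorem for moment
generating functions.

The ideas behind this argument have earlier sources. Quantile coupling is the
one-dimensional form of Skorokhod's representation, and couplings entered
bootstrap theory with \citet{BF81}. \citet{Be97} studies the parametric
bootstrap through deterministic parameter sequences. Closest in method are
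\citet[Remark~3.7 of the arXiv version]{CG20}, who pass to an almost sure
representation and then fix the data in a product space, and \citet{OKVG24},
who generate data and resamples from parameter-free variables and use a
uniform Skorokhod theorem to validate a different interval. Our contribution
is to see that, in the present problem, an explicit coupling of the means at
both levels carries the whole proof, with no abstract representation theorem,
random measures or uniformity.

Sections~\ref{s:one} and~\ref{s:two} state the one- and two-sample results.
Their proofs occupy Sections~\ref{s:pone} and~\ref{s:ptwo}.

\section{One-sample natural exponential family}\label{s:one}

\subsection{Problem setup}

Consider the densities or mass functions
\begin{equation}\label{e:nef}
f(x;\theta)=a(x)\exp\{\psi x-b(\psi)\},\qquad \theta=b'(\psi).
\end{equation}
As usual, $\psi$ ranges over an open interval, on which $b$ is twice
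continuously differentiable and $b''>0$. The mean $\theta$ therefore ranges
over an open interval $\Theta$, and $\psi$ is a continuous increasing function
of $\theta$. The variance is $b''(\psi)$.

Let $\bar X_n$ be the mean of $n$ independent observations from
$f(\cdot\,;\theta)$, and impose the constraint $\theta\ge d$, where
$d\in\Theta$. Put $\hat\theta_n=\max(\bar X_n,d)$. The following fact is
standard; we prove it for completeness.

\begin{lemma}\label{l:mle1}
If $\hat\theta_n\in\Theta$, it is the unique maximizer of the likelihood
subject to $\theta\ge d$.
\end{lemma}

The formula may give a value outside $\Theta$, as for a Bernoulli sample
consisting of ones. We then keep the formula, and for $\theta\notin\Theta$ we
read $f(\cdot\,;\theta)$ as the point mass at $\theta$. The proofs show that
the probability of fitting such a value tends to zero, here and in
Section~\ref{s:two}, so the choice of fitted law has no effect on the limits.

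Let $\bar X_n^*$ be the mean of $n$ independent draws from
$f(\cdot\,;\hat\theta_n)$, and put $\hat\theta_n^*=\max(\bar X_n^*,d)$. The
$\beta$-quantile of a distribution function $G$ is
$\inf\{x:G(x)\ge\beta\}$. Write $q^*_\beta$ for the $\beta$-quantile of
$\hat\theta_n^*$ given the data. Throughout, $\alpha_1,\alpha_2\in(0,1/2)$ are
fixed, and the percentile interval is $[q^*_{\alpha_1},q^*_{1-\alpha_2}]$.

\subsection{An asymptotic framework}

Following WML, we take the true mean to be
\[
\theta_{0,n}=d+\tau n^{-1/2},\qquad \tau\ge0\text{ fixed},
\]
and write $\sigma_0^2$ for the variance at $\theta=d$. The normal model, also
the starting point of \citet{An00} and WML, shows what to aim for.

\begin{example}[Normal observations with unit variance]\label{x:normal}
With $Z$ and $Z^*$ independent standard normal variables, we may take
$\bar X_n=\theta_{0,n}+n^{-1/2}Z$ and
$\bar X_n^*=\hat\theta_n+n^{-1/2}Z^*$. Then
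\[
n^{1/2}(\bar X_n^*-\theta_{0,n})=\max(Z,-\tau)+Z^* .
\]
\end{example}

To imitate this in a general family, define
\[
M_k(\theta,z)=\text{the $\Phi(z)$-quantile of the mean of $k$ independent
draws from } f(\cdot\,;\theta).
\]
We have $M_k(\theta,z)\le x$ if and only if
$\Phi(z)\le\pr_\theta(\bar X_k\le x)$. Hence $M_k$ is jointly measurable, and
for standard normal $Z$ the variable $M_k(\theta,Z)$ has exactly the law of
$\bar X_k$ under $\theta$. This includes discrete families.

\subsection{General results}

The next lemma, a statement about sequences of real numbers, turns the
identity of Example~\ref{x:normal} into a pointwise limit.

\begin{lemma}\label{l:quant}
Let $k_n\to\infty$ and $\mu_n\to\mu\in\Theta$, and let $\sigma^2$ be the
variance of $f(\cdot\,;\mu)$. Then, for every real $z$,
\[
k_n^{1/2}\{M_{k_n}(\mu_n,z)-\mu_n\}/\sigma\to z .
\]
\end{lemma}

\begin{theorem}[WML, Theorem 2.1]\label{t:one}
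As $n\to\infty$,
\[
\pr\bigl(\theta_{0,n}\in[q^*_{\alpha_1},q^*_{1-\alpha_2}]\bigr)\to
\begin{cases}
1-\alpha_1-\alpha_2, & \tau>\sigma_0\Phi^{-1}(1-\alpha_2),\\
1-\alpha_1, & \tau<\sigma_0\Phi^{-1}(1-\alpha_2).
\end{cases}
\]
\end{theorem}

The proof explains the jump. The bootstrap probability of falling at or below
the true mean converges to a uniform variable capped at $\Phi(\tau/\sigma_0)$.
The coverage changes when this cap crosses $1-\alpha_2$.

\section{Two-sample natural exponential family}\label{s:two}

\subsection{Problem setup}

For $i=1,2$, let $\bar X_{ni}$ be the mean of a random sample of size $n_i$
from $f(\cdot\,;\theta_i)$ in \eqref{e:nef}. The samples are independent,
$n=n_1+n_2$, and $\omega=n_1/n\in(0,1)$ is fixed. The constraint is
$\Delta=\theta_2-\theta_1\ge0$. Put
\begin{equation}\label{e:mle2}
\begin{split}
\hat\theta_{n1}&=\min\{\bar X_{n1},\ \omega\bar X_{n1}+(1-\omega)\bar X_{n2}\},\\
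\hat\theta_{n2}&=\max\{\bar X_{n2},\ \omega\bar X_{n1}+(1-\omega)\bar X_{n2}\},
\end{split}
\end{equation}
and $\hat\Delta_n=\hat\theta_{n2}-\hat\theta_{n1}
=\max(\bar X_{n2}-\bar X_{n1},0)$. Thus the means are kept if they are in the
right order, and pooled otherwise.

\begin{lemma}\label{l:mle2}
If $(\hat\theta_{n1},\hat\theta_{n2})\in\Theta^2$, it is the unique maximizer
of the likelihood subject to $\theta_1\le\theta_2$.
\end{lemma}

Let $\bar X^*_{ni}$ be the means of independent bootstrap samples of sizes
$n_i$ from $f(\cdot\,;\hat\theta_{ni})$. The same formulae applied to these
means give $\hat\theta^*_{n1}$, $\hat\theta^*_{n2}$ and $\hat\Delta_n^*$.
Their $\beta$-quantiles given the data are written $q^*_{1,\beta}$,
$q^*_{2,\beta}$ and $q^*_{\Delta,\beta}$. The true values are
\[
\Delta_{0,n}=\delta n^{-1/2},\qquad
\theta_{10,n}=\eta_0-(1-\omega)\Delta_{0,n},\qquad
\theta_{20,n}=\eta_0+\omega\Delta_{0,n},
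\]
with $\delta\ge0$ and $\eta_0\in\Theta$ fixed. In the two-sample problem,
$\sigma_0^2$ denotes the variance at $\eta_0$.

\subsection{General results}

Define
\begin{align*}
C_{11}(x)&=\omega^{1/2}x, &
C_{12}(x,y)&=\omega x+(1-\omega)y+(1-\omega)\delta/\sigma_0,\\
C_{21}(y)&=(1-\omega)^{1/2}y, &
C_{22}(x,y)&=\omega x+(1-\omega)y-\omega\delta/\sigma_0,
\end{align*}
and the continuous map
\[
T(x,y)=\bigl(\min\{x,C_{12}(x,y)\},\ \max\{y,C_{22}(x,y)\}\bigr).
\]
For independent standard normal variables $Z_1,Z_2$, put
\begin{equation}\label{e:V}
\xi=\bigl(\omega^{-1/2}Z_1,\ (1-\omega)^{-1/2}Z_2\bigr),\qquad
V=(V_1,V_2)=T(\xi),
\end{equation}
and let $F_{12}$ be the distribution function of $V$. Write $\Phi_\rho$ for
the bivariate normal distribution function with standard margins and
correlation $\rho$. With $\rho_1=\omega^{1/2}$ and
$\rho_2=(1-\omega)^{1/2}$, set
\begin{align*}
g_1(x,y)&=\Phi\{-C_{11}(x)\}+\Phi\{-C_{12}(x,y)\}
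-\Phi_{\rho_1}\{-C_{11}(x),-C_{12}(x,y)\},\\
g_2(x,y)&=\Phi_{\rho_2}\{-C_{21}(y),-C_{22}(x,y)\}.
\end{align*}
These are the functions $F_{12}$, $g_1$ and $g_2$ of WML.

\begin{theorem}[WML, Theorem 3.1]\label{t:two}
Let $\kappa=\{\omega(1-\omega)\}^{1/2}$. As $n\to\infty$,
\begin{align*}
\textup{(a)}\quad
&\pr\bigl(\theta_{10,n}\in[q^*_{1,\alpha_1},q^*_{1,1-\alpha_2}]\bigr)
\to\iint I\{\alpha_1\le g_1(x,y)\le1-\alpha_2\}\,dF_{12}(x,y);\\
\textup{(b)}\quad
&\pr\bigl(\theta_{20,n}\in[q^*_{2,\alpha_1},q^*_{2,1-\alpha_2}]\bigr)
\to\iint I\{\alpha_1\le g_2(x,y)\le1-\alpha_2\}\,dF_{12}(x,y);\\
\textup{(c)}\quad
&\pr\bigl(\Delta_{0,n}\in[q^*_{\Delta,\alpha_1},q^*_{\Delta,1-\alpha_2}]\bigr)
\to
\begin{cases}
1-\alpha_1-\alpha_2, & \delta>\sigma_0\Phi^{-1}(1-\alpha_2)/\kappa,\\
1-\alpha_1, & \delta<\sigma_0\Phi^{-1}(1-\alpha_2)/\kappa.
\end{cases}
\end{align*}
\end{theorem}

Our proof also settles two details of the original argument. Passing to the
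limit in (a) and (b) requires that $g_i(V)$ have no atom at $\alpha_1$ or
$1-\alpha_2$, which WML leave unchecked. Also, their equation (5.3) is written
with the errors of the unconstrained means. It is the errors of the
constrained estimators that belong there and that lead to $F_{12}$.

\subsection{An illustrative example}

WML exhibit under-coverage by numerical integration. In one limiting case it
can be shown by hand. The proofs do not use this calculation.

\begin{example}[Equal means and a very unbalanced design]
Take $\delta=0$ and put $W=\rho_1Z_1+\rho_2Z_2$. Then
$C_{11}(V_1)=\min(Z_1,\rho_1W)$, and $C_{12}(V)=W$ because pooling preserves
the weighted mean. By symmetry of the normal law, as $\omega\to0$,
\[
1-g_1(V)=\Phi_{\rho_1}\{\min(Z_1,\rho_1W),\,W\}
\to S=\min\{\Phi(Z_1),1/2\}\,\Phi(Z_2)
\]
pointwise. The variable $S$ has no atoms, $S\le1/2<1-\alpha_1$, and
\[
\pr(S<\alpha_2)
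=\alpha_2+\int_{\alpha_2}^{1/2}\frac{\alpha_2}{u}\,du+\frac12\cdot2\alpha_2
=\alpha_2\{2-\log(2\alpha_2)\}.
\]
With $\alpha_1=\alpha_2=\alpha/2$, the limit in Theorem~\ref{t:two}(a)
therefore tends to $1-\alpha+(\alpha/2)\log\alpha$ as $\omega\to0$. It is
below the nominal level for all sufficiently small $\omega$. At $\alpha=0.1$
the limiting value is about $0.785$.
\end{example}

\section{Proofs of the results in Section \ref{s:one}}\label{s:pone}

\subsection{Proof of Lemma \ref{l:mle1}}

Let $\psi$ and $\hat\psi$ correspond to means $\theta$ and $\hat\theta$. The
strictly convex function $b$ lies above its tangent at $\hat\psi$, so for
every real $u$,
\begin{equation}\label{e:tangent}
\{\psi u-b(\psi)\}-\{\hat\psi u-b(\hat\psi)\}
\le(u-\hat\theta)(\psi-\hat\psi),
\end{equation}
with strict inequality unless $\theta=\hat\theta$. For $u=\bar X_n$ and
$\hat\theta=\hat\theta_n$, the left side is the log-likelihood ratio divided
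by $n$. The right side vanishes if $\bar X_n\ge d$. Otherwise it equals
$(\bar X_n-d)(\psi-\hat\psi)$, which is at most zero when $\theta\ge d$.\qed

\subsection{Proof of Lemma \ref{l:quant}}

We use the continuity theorem of \citet{Cu42} in this form: if moment
generating functions are finite on $(-1,1)$ and converge there to
$e^{t^2/2}$, then the corresponding distribution functions converge to $\Phi$
at every point.

Let $H_n$ be the distribution function of
$k_n^{1/2}(\bar X_{k_n}-\mu_n)/\sigma$ under the mean $\mu_n=b'(\psi_n)$. For
$|t|<1$ put $s_n=t/(\sigma k_n^{1/2})$. For large $n$, the logarithm of the
moment generating function of $H_n$ at $t$ is
\[
k_n\{b(\psi_n+s_n)-b(\psi_n)-s_nb'(\psi_n)\}
=\frac{t^2\,b''(\tilde\psi_n)}{2\sigma^2}\to\frac{t^2}{2},
\]
where $\tilde\psi_n$ lies between $\psi_n$ and $\psi_n+s_n$. Hence
$H_n\to\Phi$. For each $\varepsilon>0$ we eventually have
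$H_n(z-\varepsilon)<\Phi(z)<H_n(z+\varepsilon)$. The $\Phi(z)$-quantile of
$H_n$, which is the quantity in the lemma, is then within $\varepsilon$ of
$z$.\qed

\subsection{Proof of Theorem \ref{t:one}}

After centring at the true value, coverage depends only on the signs of two
quantiles. The following lemma reads these signs from a pointwise limit.
Conditioning on $Z$ just means fixing $Z$ and integrating over $Z^*$.

\begin{lemma}\label{l:sign}
Let $Z$ and $Z^*$ be independent random vectors. Let $R_n$ and $R$ be real
measurable functions of $(Z,Z^*)$ with $R_n\to R$ pointwise and $\pr(R=0)=0$.
Put $p=\pr(R\le0\mid Z)$, and let $r_{n,\beta}$ be the $\beta$-quantile of
$R_n$ given $Z$. If $\beta\in(0,1)$ and $\pr(p=\beta)=0$, then
\[
\pr(r_{n,\beta}>0)\to\pr(p<\beta),\qquad
\pr(r_{n,\beta}<0)\to\pr(p>\beta).
\]
\end{lemma}

\begin{proof}
For almost every $Z$, bounded convergence in $Z^*$ shows that both
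$\pr(R_n\le0\mid Z)$ and $\pr(R_n<0\mid Z)$ tend to $p$. If $p<\beta$, the
first is eventually below $\beta$, and then $r_{n,\beta}>0$. If $p>\beta$, the
second is eventually above $\beta$, and then $r_{n,\beta}<0$. Thus
$I(r_{n,\beta}>0)\to I(p<\beta)$ and $I(r_{n,\beta}<0)\to I(p>\beta)$ almost
surely. Now apply bounded convergence in $Z$.
\end{proof}

To prove the theorem, take independent standard normal $Z$ and $Z^*$, and set
\[
\bar X_n=M_n(\theta_{0,n},Z),\qquad \bar X_n^*=M_n(\hat\theta_n,Z^*).
\]
Then $\bar X_n$ has its sampling law, and given $Z$ the variable $\bar X_n^*$
has its bootstrap law. The coverage probability is therefore unchanged.

Put $m=\tau/\sigma_0$ and fix the values of $Z$ and $Z^*$.
Lemma~\ref{l:quant} with $\mu_n=\theta_{0,n}$ gives
$n^{1/2}(\hat\theta_n-\theta_{0,n})/\sigma_0\to\max(Z,-m)$. In particular
$\hat\theta_n\to d$, so the lemma also applies with $\mu_n=\hat\theta_n$.
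Adding the two limits,
\begin{equation}\label{e:one}
R_n:=n^{1/2}(\bar X_n^*-\theta_{0,n})/\sigma_0\to\max(Z,-m)+Z^* .
\end{equation}
This limit has no atoms, and in Lemma~\ref{l:sign} we have
\[
p=\min\{\Phi(-Z),\Phi(m)\}.
\]
Here $\Phi(-Z)$ is uniform on $(0,1)$, so the only atom of $p$ is $\Phi(m)$.
It satisfies $\Phi(m)\ge1/2>\alpha_1$, and $\Phi(m)\ne1-\alpha_2$ in both
cases of the theorem. Consequently
\begin{equation}\label{e:tails}
\pr(r_{n,\alpha_1}>0)\to\alpha_1,\qquad
\pr(r_{n,1-\alpha_2}<0)\to\alpha_2\,I\{\Phi(m)>1-\alpha_2\}.
\end{equation}

Finally, the standardized bootstrap estimator
$n^{1/2}(\hat\theta_n^*-\theta_{0,n})/\sigma_0$ equals $\max(R_n,-m)$, whose
quantiles are $\max(r_{n,\beta},-m)$. So the interval lies above the true
value exactly when $r_{n,\alpha_1}>0$, and below it exactly when
$r_{n,1-\alpha_2}<0$ and $m>0$. The condition $m>0$ does not alter the second
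limit in \eqref{e:tails}, which is already zero at $m=0$. The coverage thus
tends to $1-\alpha_1-\alpha_2I\{m>\Phi^{-1}(1-\alpha_2)\}$.\qed

\section{Proofs of the results in Section \ref{s:two}}\label{s:ptwo}

\subsection{Proof of Lemma \ref{l:mle2}}

Apply \eqref{e:tangent} to each sample, with $u=\bar X_{ni}$ and
$\hat\theta=\hat\theta_{ni}$, and add with weights $\omega$ and $1-\omega$.
The left side is again the log-likelihood ratio divided by $n$, and the
inequality is strict unless $\theta_i=\hat\theta_{ni}$ for both $i$. If
$\bar X_{n1}\le\bar X_{n2}$, the right side vanishes. Otherwise both
estimators equal the pooled mean, and the right side is
$\omega(1-\omega)(\bar X_{n1}-\bar X_{n2})(\psi_1-\psi_2)$. This is at most
zero when $\theta_1\le\theta_2$.\qed

\subsection{Proof of Theorem \ref{t:two}}

Let $Z=(Z_1,Z_2)$ and $Z^*=(Z_1^*,Z_2^*)$ consist of four independent standard
normal variables. Define $\xi$ and $V$ by \eqref{e:V}, and define $\xi^*$ from
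$Z^*$ as $\xi$ is defined from $Z$. As in the one-sample case, we may set
\[
\bar X_{ni}=M_{n_i}(\theta_{i0,n},Z_i),\qquad
\bar X^*_{ni}=M_{n_i}(\hat\theta_{ni},Z_i^*),\qquad i=1,2.
\]
By the \emph{error} of a pair $(u_1,u_2)$ we mean the vector with coordinates
$n^{1/2}(u_i-\theta_{i0,n})/\sigma_0$. Since
$\omega\theta_{10,n}+(1-\omega)\theta_{20,n}=\eta_0$, formula \eqref{e:mle2}
turns means with error $(x,y)$ into estimators with error exactly $T(x,y)$.

Fix $Z$ and $Z^*$. By Lemma~\ref{l:quant}, the error of the sample means tends
to $\xi$, so the error of the estimators tends to $V$. In particular
$\hat\theta_{ni}\to\eta_0$. By the same lemma with $\mu_n=\hat\theta_{ni}$,
\begin{equation}\label{e:two}
\text{error of }(\bar X^*_{n1},\bar X^*_{n2})\to V+\xi^*,\qquad
\text{error of }(\hat\theta^*_{n1},\hat\theta^*_{n2})\to T(V+\xi^*).
\end{equation}

\medskip\noindent\emph{Parts (a) and (b).}
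With $W^*=\rho_1Z_1^*+\rho_2Z_2^*$, the coordinates of $T(V+\xi^*)$ are
\begin{align*}
R^{(1)}&=\min\bigl[\{C_{11}(V_1)+Z_1^*\}/\rho_1,\ C_{12}(V)+W^*\bigr],\\
R^{(2)}&=\max\bigl[\{C_{21}(V_2)+Z_2^*\}/\rho_2,\ C_{22}(V)+W^*\bigr].
\end{align*}
The pair $(Z_i^*,W^*)$ is independent of $Z$ and has distribution function
$\Phi_{\rho_i}$, so $\pr(R^{(i)}=0)=0$. The event $R^{(i)}\le0$ is the union,
for $i=1$, or the intersection, for $i=2$, of the half-planes
\begin{equation}\label{e:half}
Z_i^*\le-C_{i1}(V_i),\qquad W^*\le-C_{i2}(V).
\end{equation}
Hence $\pr(R^{(i)}\le0\mid Z)=g_i(V)$.

Increasing $Z_1$ with $Z_2$ fixed strictly increases $V_1$ and does not
decrease $V_2$. The second half-plane in \eqref{e:half} then shrinks strictly,
and the first does not grow. Their union and their intersection each lose a
nonempty open set. Since $(Z_i^*,W^*)$ has a positive density, $g_i(V)$ is
strictly decreasing in $Z_1$, and so has no atoms by Fubini's theorem.

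Apply Lemma~\ref{l:sign} to
$R_n=n^{1/2}(\hat\theta^*_{ni}-\theta_{i0,n})/\sigma_0$. The coverage is
\[
1-\pr(r_{n,\alpha_1}>0)-\pr(r_{n,1-\alpha_2}<0)
\to\pr\{\alpha_1\le g_i(V)\le1-\alpha_2\},
\]
and the limit is the stated integral.

\medskip\noindent\emph{Part (c).}
Put $m=\kappa\delta/\sigma_0$, $D=\kappa(\xi_2-\xi_1)$ and
$D^*=\kappa(\xi_2^*-\xi_1^*)$. Then $D$ and $D^*$ are standard normal
functions of $Z$ and $Z^*$, respectively. Taking limits in
$\hat\theta_{n2}-\hat\theta_{n1}=\max(\bar X_{n2}-\bar X_{n1},0)$, after
centring and scaling, gives $\kappa(V_2-V_1)=\max(D,-m)$. So by \eqref{e:two},
\[
R_n:=\kappa n^{1/2}(\bar X^*_{n2}-\bar X^*_{n1}-\Delta_{0,n})/\sigma_0
\to\max(D,-m)+D^* .
\]
This is \eqref{e:one} with $(D,D^*)$ in place of $(Z,Z^*)$. The standardized
bootstrap estimator $\kappa n^{1/2}(\hat\Delta_n^*-\Delta_{0,n})/\sigma_0$
again equals $\max(R_n,-m)$. The argument after \eqref{e:one} used only these
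two facts and $\Phi(m)\ne1-\alpha_2$. It gives the limiting coverage
$1-\alpha_1-\alpha_2I\{m>\Phi^{-1}(1-\alpha_2)\}$, which is (c).\qed

\end{document}
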